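\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, mathtools, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\I}{\mathcal I}
\newcommand{\R}{\mathcal R}
\newcommand{\W}{\mathcal W}
\newcommand{\M}{\mathcal M}
\newcommand{\Cl}{\underline{C}_0}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\defeq}{\coloneqq}
\newcommand{\myqed}{\hfill $\blacktriangle$}

\begin{document}

\title{Zero-Error Capacity of I.I.D. Word-Insertion Channels: All Possible Values, Non-Convergence, and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study error-free transmission of a single codeword over the binary channel that inserts, after each input bit, an independent random word from a fixed finite set containing the empty word. Duplication channels correspond to particular sets of all-zero words, and their zero-error capacity, defined as the upper limit of the optimal rates, is known. We determine which numbers occur as zero-error capacities when the set is arbitrary. They are exactly the numbers in $[0,1]$ that are upper limits of computable sequences of rationals. Some of these capacities are therefore not the limit of any computable sequence. We also show that the optimal rate need not converge as the blocklength grows: its upper limit can be $1/2$ while its lower limit is arbitrarily small. Finally, it is undecidable whether the zero-error capacity is positive. For every fixed $\delta>0$, this remains true under the promise that either the capacity is at least $1-\delta$ or the zero-error codes of all blocklengths have bounded size.
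\end{abstract}

\section{Introduction and Preliminaries}

\IEEEPARstart{T}{wo} basic facts about the zero-error capacity of a discrete memoryless channel (DMC) go back to Shannon \cite{shannon}. The optimal rates converge as the blocklength grows, and their limit is positive exactly when some two input letters cannot be confused. For memoryless channels with synchronization errors, Dobrushin \cite{dobrushin} proved a general coding theorem in the vanishing-error regime. In the zero-error regime only particular families of such channels have been understood.

One of them is the family of duplication channels, solved by Kova\v{c}evi\'c \cite{kovacevic}. The solution first converts duplications into insertions of all-zero words. It then constructs optimal codes by concatenating blocks freely, and reads off the capacity from a generating function. As noted in \cite{kovacevic}, the zero-error capacity is here more accessible than the Shannon capacity. One would like to know how much of this is true of memoryless synchronization errors in general. Is there a zero-error counterpart of Dobrushin's theorem, or at least a criterion for the capacity to be positive?

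We answer these questions in the negative, and we find the exact range of the zero-error capacity. The only change we make to the insertion model of \cite{kovacevic} is that the inserted words need not consist of zeros. The alphabet is binary, and the noise remains bounded, i.i.d., and independent of the input.

The model, our conventions, and earlier work are described below. Section~\ref{sec:constraints} shows how a memoryless channel can force a long-range structure on its codes. Section~\ref{sec:values} determines the possible values of the capacity, and Section~\ref{sec:positivity} treats its positivity.

\subsection{The Channel Model}

Write $\varepsilon$ for the empty word. An \emph{insertion set} is a finite set $\I\subset\{0,1\}^*$ with $\varepsilon\in\I$. The \emph{$\I$-insertion channel} acts by
\begin{equation}
 x_1x_2\cdots x_n\ \longmapsto\ x_1w_1\,x_2w_2\cdots x_nw_n ,
\end{equation}
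where the words $w_i$ are i.i.d., are independent of the input, and have a distribution with support $\I$. The receiver sees the resulting binary word, with no marks at the boundaries.

For example, $\I=\{\varepsilon,0^\ell,0^{2\ell},\ldots,0^{r\ell}\}$ gives the binary $(\ell,r)$-$0$-insertion channel of \cite{kovacevic}. Up to a boundary effect, this is the $(\ell,r)$-duplication channel after differential encoding.

Zero-error properties depend on $\I$ alone. All our results therefore hold when the probability of a nonempty insertion is arbitrarily small but positive.

\subsection{Terminology and Conventions}

Two inputs are \emph{confusable} if they have a possible output in common. If $x,y$ are confusable and so are $x',y'$, then so are $xx',yy'$. A \emph{zero-error code} is a set of inputs no two of which are confusable. Let $M_\I(n)$ be the largest size of such a code in $\{0,1\}^n$. With logarithms to the base $2$, put $R_\I(n)\defeq\frac1n\log M_\I(n)$ and
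\begin{equation}
 C_0(\I)\defeq\limsup_{n\to\infty}R_\I(n),\qquad
 \Cl(\I)\defeq\liminf_{n\to\infty}R_\I(n).
\end{equation}
As in \cite{kovacevic,sticky}, the \emph{zero-error capacity} is the upper limit $C_0(\I)$. The codewords in \cite{kovacevic} have length at most $n$ and begin with $1$. Optimal codes of that kind have size between $M_\I(n)/2$ and $\sum_{k\le n}M_\I(k)$, so they give the same $C_0(\I)$. We also keep the convention that one codeword is sent and its entire output is observed. Transmission of several codewords without separation is not considered.

A \emph{factor} of a word is a contiguous subword. For graphs, $\alpha$ denotes the independence number, $\overline G$ the complement, and $G\boxtimes G'$ the strong product, in which distinct tuples are adjacent if they are equal or adjacent in every coordinate. Powers are strong powers, and $\Theta(G)\defeq\sup_k\alpha(G^k)^{1/k}$.

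A real number is $\Pi_2$ if it is the upper limit of a computable sequence of rationals. This class strictly contains the limits of computable sequences, which in turn strictly contain the computable reals \cite{zheng}.

\subsection{Related Work and Main Results}

The zero-error capacity was found in \cite{jain} for unboundedly many tandem duplications of a fixed length, in \cite{kovacevic} for boundedly many copies per position, and in \cite{yeung} for a continuous-time analog. Further exact results for sticky channels appear in \cite{sticky}, and \cite{survey} surveys the area.

Uncomputability is known for several other capacities. Examples are the Shannon capacity of channels with memory \cite{elkouss} and, recently, the quantum capacity \cite{xiao}. Boche and Deppe \cite{boche} obtain negative results for the zero-error capacity of a DMC whose transition probabilities are given as computable reals, a setting in which one cannot test whether a probability vanishes. Here the support of the noise is given explicitly as a finite list. The arithmetical complexity of limits given by Fekete's lemma is studied in \cite{fekete}. The zero-error capacity of a DMC is such a limit, and hence the supremum of a computable sequence.

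We prove three results.
\begin{itemize}
\item The zero-error capacities of $\I$-insertion channels are exactly the $\Pi_2$ numbers in $[0,1]$ (Theorem~\ref{thm:values}).
\item For rationals $0<\lambda<\mu<(1+\lambda)/2$, the lower and upper limits of any computable rational sequence in $[\lambda,\mu]$ are $\Cl(\I)$ and $C_0(\I)$ for a single $\I$ (Theorem~\ref{thm:rates}). In particular, $R_\I(n)$ need not converge.
\item No algorithm decides from $\I$ whether $C_0(\I)>0$ (Theorem~\ref{thm:positive}).
\end{itemize}
To our knowledge, none of these phenomena was known for memoryless channels with synchronization errors. The sets $\I$ that we construct are large, and the results concern the class of channels as a whole.

Several ingredients are borrowed. The form of Theorem~\ref{thm:values} is modeled on the characterization of entropies of multidimensional shifts of finite type by Hochman and Meyerovitch \cite{hochman}, where a smaller class of reals arises. Lemma~\ref{lem:realize} is in the spirit of representations of transducers by morphisms and inverse morphisms \cite{latteux}. Checking a computation with two one-way heads is a classical technique; cf.\ \cite{rosenberg}. Section~\ref{sec:values} uses Alon's graphs \cite{alon}. Lemma~\ref{lem:tiling} is a version of a theorem of Aanderaa and Lewis \cite{aanderaa}, and its proof uses their idea of indexing Wang tiles by two $p$-adic valuations, which also underlies \cite{greenfeld}.

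\section{Imposing Constraints on Zero-Error Codes}
\label{sec:constraints}

This section reduces the design of an insertion channel to the design of a finite automaton with two heads.

\subsection{Prescribing the Confusable Pairs}

A \emph{two-tape automaton} is a finite directed multigraph with sets of initial and final vertices, in which each edge is labeled by a pair of \emph{nonempty} words. It accepts $(u,v)$ if this pair is the concatenation of the labels along an accepting path, that is, a nonempty path from an initial to a final vertex.

The channel has no state in which to simulate an automaton. However, a common output of two inputs is cut into inserted words in two ways. If the cuts are staggered, the words of each decomposition check how the words of the other fit together. This supplies the missing state.

\begin{lemma}
\label{lem:realize}
From a two-tape automaton over $\{0,1\}$ accepting a relation $\R$, and an integer $K\ge2$, one can compute an insertion set $\I$ with the following properties.
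\begin{itemize}
\item[(a)] If $(u,v)\in\R$ and $a\in\{0,1\}$, then $au$ and $av$ are confusable.
\item[(b)] If $x$ and $y$ are confusable and neither contains $1^K$, then
\[ x=a_1u_1\cdots a_ku_k,\qquad y=a_1v_1\cdots a_kv_k, \]
where the $a_i$ are bits and each $(u_i,v_i)$ belongs to $\{(\varepsilon,\varepsilon)\}\cup\R\cup\R^{-1}$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Subdivide each edge labeled $(u,v)$ into \emph{steps} that read the bits of $u$ and then those of $v$, one at a time. A step $e$ has a bit $a_e$ and a \emph{side} $s(e)\in\{1,2\}$, the tape that it reads.

We first use a larger output alphabet, with new symbols $\vdash$, $\dashv$, and $[_e$, $]_e$ for every step $e$. Put $\langle e\rangle\defeq[_e\,a_e\,]_e$. The \emph{transcript} of an accepting path $e_1\cdots e_m$ is
\[ {\vdash}\,\langle e_1\rangle\cdots\langle e_m\rangle\,{\dashv}. \]
Removing the bits $a_e$ with $s(e)=s$ cuts a transcript into pieces, which we call \emph{fragments of side $s$}. The inserted words will be $\varepsilon$ and all fragments of both sides. An accepting path has boundedly many consecutive steps of one side. Hence there are finitely many fragments, and they can be listed by reachability tests in the graph.

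A fragment of side $s$ begins with $\vdash$ or with some $]_e$ of side $s$. It ends with $\dashv$ or with some $[_e$ of side $s$. Everything in between is a concatenation of triples $\langle e\rangle$ of the opposite side. Since every accepting path uses both sides, at least one end of a fragment is a bracket, so a fragment determines its side.

If the path accepts $(u,v)$, then $a$ followed by the transcript is an output of $au$, by inserting fragments of side $1$. It is also an output of $av$, by inserting fragments of side $2$. This proves (a).

For (b), we use induction on the length of a common output
\[ z=x_1w_1x_2w_2\cdots=y_1w'_1y_2w'_2\cdots . \]
If $z$ is empty, so are $x$ and $y$. Otherwise $x_1=y_1$, and if $w_1=w'_1$ we cancel $x_1w_1$.

Suppose that $w_1\ne w'_1$. One of these words is a proper prefix of the other and is followed in $z$ by an input bit. This bit lies in a triple $\langle e\rangle$ of the longer word. The shorter word thus ends with $[_e$, and the two words are fragments of opposite sides. They have the same first symbol, which must then be $\vdash$. By symmetry, let $w_1$ have side $1$ and $w'_1$ side $2$.

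We now scan $z$ and maintain the following invariant. The scanned prefix is $x_1{\vdash}\langle e_1\rangle\cdots\langle e_j\rangle$, where $e_1\cdots e_j$ is a path from an initial vertex. Its last symbol lies in a fragment of side $1$ in the decomposition for $x$, and in a fragment of side $2$ in that for $y$. The bits of $x$ and $y$ used after $x_1,y_1$ are those read by the path on sides $1$ and $2$, respectively.

The invariant holds for $j=0$. Neither current fragment can end with $\vdash$ or $]_{e_j}$, so both contain the next symbol of $z$. There are two possibilities.

If that symbol is $[_e$, then $e$ continues the path, because fragments are factors of transcripts. The fragment of side $s(e)$ ends here, while the other continues with $a_e\,]_e$. In the decomposition whose fragment has ended, $a_e$ must be the next input bit. The next inserted word begins with $]_e$ and is again of side $s(e)$. This restores the invariant.

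If that symbol is $\dashv$, then both fragments end and the path is accepting. We have found a pair $(u_1,v_1)\in\R$, and the induction hypothesis applies to the rest of $z$. This proves (b) over the larger alphabet.

Finally, number the new symbols $1,2,\ldots$ and replace the $j$th by $0\,1^{K+j}\,0$. Property (a) is preserved. Before the replacement, each maximal run of bits in an output is a factor of the input or a single bit inside a fragment. So an input without $1^K$ has only outputs without $1^K$. On such words the replacement is injective, since the long runs of ones identify the new symbols. Hence (b) is preserved as well.
\end{IEEEproof}

\subsection{Control Words and Tests}

We shall divide a codeword into blocks, each carrying a control letter and some data. The channel will confuse any two words whose control letters differ, so a code is essentially confined to one control word. The two tapes of the automaton then act as two heads reading that word. If the heads discover a defect, the channel confuses all the data.

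Let $\Gamma$ be a finite alphabet. A \emph{test} is a two-tape automaton over $\Gamma$ in which each edge label $(u,v)$ has $|u|\le|v|$. A \emph{violation} in $c\in\Gamma^*$ is an accepted pair $(u,v)$, with $u$ a prefix of $v$, together with an occurrence of $v$ in $c$. It is \emph{detectable} if at least $|v|-|u|$ letters of $c$ follow this occurrence; these letters allow the slower head to catch up. We call $c$ \emph{clean} if it has no violation, and \emph{admissible} if it has no detectable violation. Factors of clean words are clean.

Suppose that a graph $G_\gamma$ on $\{0,1\}^b$, $b\geq1$, is given for each $\gamma\in\Gamma$. For $c\in\Gamma^m$ put $G_c\defeq G_{c_1}\boxtimes\cdots\boxtimes G_{c_m}$. Let $\alpha^-(m)$ and $\alpha^+(m)$ be the maxima of $\alpha(G_c)$ over the clean and the admissible words of length $m$, respectively. An empty maximum is taken to be $1$.

\begin{proposition}
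\label{prop:reduction}
Let $B\defeq b+\lceil\log|\Gamma|\rceil$, and let $L$ be an integer with
\begin{equation}
\label{eq:L}
 L\ge B+2\lceil\sqrt B\rceil+3 .
\end{equation}
From the test, the graphs, and $L$, one can compute an insertion set $\I$ such that, for all $n\ge2L$ and $m=\lfloor n/L\rfloor$,
\begin{equation}
\label{eq:sandwich}
 \alpha^-(m)\le M_\I(n)\le4^{L+1}\max\{\alpha^+(m-1),\alpha^+(m)\}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Put $h=\lceil\sqrt B\rceil$. The \emph{block} with control letter $\gamma$ and data $d\in\{0,1\}^b$ begins with $0\,1^{h+1}0$. It continues with $B$ bits describing $(\gamma,d)$, split into at most $h$ groups of at most $h$ bits, each followed by a $0$. It is padded with zeros to length $L$. In a concatenation of blocks, $1^{h+1}$ occurs only starting at the second bit of a block, and $1^{h+2}$ does not occur.

Let $\R$ consist of the following pairs $(x,y)$. In (R2)--(R4), the words $0x$ and $0y$ are required to be nonempty concatenations of blocks.
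\begin{itemize}
\item[(R1)] $|x|=|y|$, and $x$ is not a factor of any concatenation of blocks.
\item[(R2)] $0x$ and $0y$ are single blocks with the same control letter $\gamma$, and their data are adjacent in $G_\gamma$.
\item[(R3)] $0x$ and $0y$ have the same length and different control words.
\item[(R4)] The control words of $0x$ and $0y$ are $s\,u\,t\,e$ and $s'v\,t'e'$, where the test accepts $(u,v)$, and $|s|=|s'|$, $|t|=2|t'|$, $|e|=|e'|$.
\end{itemize}
A two-tape automaton for $\R$ is computable. Indeed, (R1)--(R3) are finite-state conditions on words read in parallel. For (R4), the automaton reads blocks in parallel, simulates the test, reads blocks at speeds two and one, and again reads in parallel. The omitted initial zeros affect only the first edge of a path. Let $\I$ be given by Lemma~\ref{lem:realize} with $K=h+2$.

\emph{Lower bound.} Take a clean $c\in\Gamma^m$ and an independent set of $G_c$. Encode each of its elements by $m$ blocks with control word $c$, and append the first $n-mL$ bits of a fixed block. Suppose that two such words $x,y$ are confusable, and factor them as in Lemma~\ref{lem:realize}(b). We claim that every nonempty pair $(u_i,v_i)$ is of kind (R2).

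If this holds for the earlier pairs, then $u_i$ and $v_i$ start at the same position. Kind (R1) is impossible in either order. So both words begin with $1^{h+1}$, and $a_iu_i$, $a_iv_i$ consist of whole blocks of $x$ and $y$. Their control words are factors of $c$ starting at the same position. This excludes (R3). It also excludes (R4) in either order, which would exhibit a violation in $c$. The claim follows. The data of $x$ and $y$ are therefore equal or adjacent in every block, and independence gives $x=y$.

\emph{Upper bound.} Consider a zero-error code of length $n$. If $x_2\cdots x_n$ is not a factor of a concatenation of blocks, then by (R1) the word $x$ is confusable with every word of length $n$ beginning with $x_1$. There are at most two such codewords.

Each other codeword consists of a prefix of length between $1$ and $L$, a middle part of $m-1$ or $m$ blocks, and a suffix of length less than $L$. There are fewer than $2^{2L+1}$ choices of prefix and suffix. Fix one. The corresponding middle parts are pairwise non-confusable. By (R3) they have a common control word $c$, and by (R2) their data form an independent set of $G_c$.

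If $c$ has a detectable violation $(u,v)$, put $p=|v|-|u|$. Then $c=s\,u\,t\,e=s\,v\,t'e$ with $|t|=2p$ and $|t'|=p$. By (R4), there is only one middle part in this case. Summing over the prefixes and suffixes gives \eqref{eq:sandwich}.
\end{IEEEproof}

\section{Values of the Zero-Error Capacity}
\label{sec:values}

We use two kinds of data, each nearly useless by itself but useful in combination with the other. The test places them at opposite ends of the codeword and separates them by the record of a computation. A codeword that carries substantial amounts of both must contain the entire record, and the computation limits the amount of data as a function of the blocklength. The optimal rate can thus be made to rise and fall at widely separated lengths.

Throughout the construction we fix rationals $\lambda,\mu$ with
\begin{equation}
\label{eq:range}
 0<\lambda<\mu<(1+\lambda)/2
\end{equation}
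and a computable sequence of rationals $r_1,r_2,\ldots$ in $[\lambda,\mu]$. By \eqref{eq:range}, there are positive rationals $\sigma,\nu,\eta$, depending only on $\lambda$ and $\mu$, such that
\begin{equation}
\label{eq:parameters}
 \sigma+\nu<1,\qquad \sigma+\nu/2>\mu,\qquad \sigma+2\eta\le\lambda .
\end{equation}

\subsection{The Data Graphs}

Alon \cite{alon} proved that for all large $k$ there is a graph $G$ with $\Theta(G),\Theta(\overline G)\le k$ such that the disjoint union of $G$ and $\overline G$ has $\Theta\ge k^{\Omega(\log k/\log\log k)}$. The number of vertices of $G$ is therefore superpolynomial in $k$. Take $k$ large and pass to an induced subgraph on at least half of the vertices. We obtain a graph $H$ on $\{0,1\}^{b_0}$, for some $b_0\ge1$, with $\Theta(H),\Theta(\overline H)\le2^{\eta b_0}$. Define
\[
 F(i,j)\defeq\frac{1}{b_0}\log\alpha\big(H^i\boxtimes\overline H^{\,j}\big),\qquad
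 f(k)\defeq\max_{i+j=k}F(i,j).
\]
Increasing one argument of $F$ by $1$ increases its value by at most $1$. Hence
\begin{equation}
\label{eq:onesided}
 F(i,j)\le\eta\max\{i,j\}+\min\{i,j\}.
\end{equation}
Products of independent sets are independent, so $F$ and $f$ are superadditive. The diagonal is independent in $H\boxtimes\overline H$, so $f(2)\ge1$. Fekete's lemma gives
\begin{equation}
\label{eq:kappa}
 \kappa\defeq\lim_{k\to\infty}\frac{f(k)}k=\sup_k\frac{f(k)}k\in[1/2,1].
\end{equation}

We need not know $\kappa$. It suffices that the computable rationals $\kappa_k\defeq\max\{1/2,\lfloor f(k)\rfloor/k\}$ converge to it. The numbers $(r_k-\sigma)/(\nu\kappa_k)$ lie between $(\lambda-\sigma)/\nu>0$ and $\theta^*\defeq2(\mu-\sigma)/\nu<1$. Insert $k$ equally spaced terms between the $k$th and the $(k+1)$th of these numbers, and take a Turing machine that prints the resulting sequence as fractions written in binary. Let $\theta_w$ be the last term completed within $w$ steps, or $0$ if there is none, and put
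\begin{equation}
 \rho_w\defeq\sigma+\nu\kappa\theta_w .
\end{equation}
Then $0\le\theta_w\le\theta^*$ and $\theta_{w+1}-\theta_w\to0$, and
\begin{equation}
\label{eq:limits}
 \liminf\rho_w=\liminf r_k,\qquad \limsup\rho_w=\limsup r_k .
\end{equation}

The fraction $\theta_w$ is computable in space $O(w)$ and time polynomial in $w$. With a large enough tape alphabet, we thus obtain a deterministic machine $\M$ of the following kind. Its input is three integers $T_1,T_2,T$, each with $w$ binary digits, written on parallel tracks. It uses only these $w$ cells, halts in polynomial time, and accepts exactly when
\begin{equation}
\label{eq:accept}
 T_2-T_1\ge(1-\theta_w)T .
\end{equation}
Its configurations are written as words of length $w$, and a halting configuration is its own successor.

\subsection{The Test}

Every letter of $\Gamma$ has a \emph{type} in $\{0,1,2\}$. There is one delimiter of each type, and $\#$ stands for any of the three. The remaining letters form a set $\Lambda$; each carries a type, four bits, and a configuration symbol of $\M$.

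A \emph{row} is a word in $\#\Lambda^*$. A row of length $w+1$ records four $w$-digit integers $t,T_1,T_2,T$ and a word of $w$ configuration symbols. It is \emph{legal} if the following conditions hold.
\begin{itemize}
\item The leading digit of $T$ is $1$, and $0\le T_1<T_2\le T$, $1\le t\le T$.
\item All its letters have type $1$ if $t\le T_1$, type $0$ if $T_1<t\le T_2$, and type $2$ if $t>T_2$.
\item If $t=T_1+1$, it records the initial configuration of $\M$ on $(T_1,T_2,T)$. If $t=T_2$, it records an accepting configuration.
\end{itemize}
A row $X'$ \emph{follows} $X$ if both are legal, they have the same length and the same $T_1,T_2,T$, the value of $t$ in $X'$ is one larger, and, when both have type $0$, the configuration in $X'$ is the successor of that in $X$. Comparisons, binary increments, and machine steps are finite-state conditions. So a finite automaton reading $X$ and $X'$ in parallel can decide this relation.

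Put $N_0\defeq\lceil10/\eta\rceil+1$. The test accepts the following pairs $(u,v)$.
\begin{itemize}
\item[(T1)] $u=v$, and either the sequence of types of $v$ is not in $1^*0^*2^*$, or $v$ begins with type $1$, ends with type $2$, and has fewer than $N_0$ delimiters.
\item[(T2)] $|v|=2|u|-1$, $u\in\#\Lambda^*\#$, and $v\notin\#\Lambda^*\#\Lambda^*\#$.
\item[(T3)] $|v|=2|u|-1$, $u\in\Lambda^+\#$, and $v\in\Lambda^+\#\Lambda^*\#$.
\item[(T4)] $u=X_0X_1\#$ and $v=Y_0Y_1Y_2\#$ for rows with $|Y_0Y_1|=2|X_0|$ and $|Y_2|=|X_1|$, where $Y_2$ does not follow $X_1$.
\end{itemize}
These pairs are accepted using edges that read one letter on the first tape and one or two on the second. Items (T2) and (T3) will force the rows to have equal lengths, and (T4) will force consecutive rows to follow each other.

For an integer $T\geq1$, let $w_T$ be its number of binary digits. Let $T(m)$ be the least $T$ with $T(w_T+1)\ge m$, and put $w(m)\defeq w_{T(m)}$. The function $w(m)$ is nondecreasing and takes all positive integer values. Minimality gives
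\begin{equation}
\label{eq:length}
 T(m)\big(w(m)+1\big)=m+o(m).
\end{equation}
In particular, $m$ is within a constant factor of $w(m)2^{w(m)}$.

\begin{lemma}
\label{lem:density}
Let $c\in\Gamma^m$ be admissible, with $i$ letters of type $1$ and $j$ of type $2$. If $\min\{i,j\}>\eta m$, then
\[ i+j\le\big(\theta_{w(m)}+o(1)\big)m, \]
where $o(1)\to0$ as $m\to\infty$, uniformly in $c$.
\end{lemma}

\begin{IEEEproof}
Violations of kind (T1) are always detectable. So the types of $c$ form the word $1^i0^{m-i-j}2^j$, and positions $i,\ldots,m-j+1$ contain at least $N_0$ delimiters. Two consecutive ones, at positions $d$ and $d+p$, satisfy
\[ p\le\eta m/10,\qquad d+p\le m-10p . \]

We extend this spacing in both directions. Suppose that $d'$ and $d'+p$ are positions of consecutive delimiters. If $d'+3p\le m$, then the next delimiter is at $d'+2p$, since otherwise there is a detectable violation of kind (T2). If $p<d'\le d$, then (T3) shows that the preceding delimiter exists and is at $d'-p'$ for some $p'\le p$. Applying (T2) at $d'-p'$ gives $p'=p$. In this second case the violations being excluded are detectable because $d+2p\le m$.

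We obtain consecutive delimiters at positions $d_0<\cdots<d_N$, spaced $p$ apart, with $d_0\le p$ and $d_N>m-2p$. Let $X_k$ be the row in positions $d_{k-1},\ldots,d_k-1$. For $2\le k\le N-2$, at least $p$ letters follow the factor $X_{k-1}X_kX_{k+1}\#$. By (T4), $X_{k+1}$ follows $X_k$.

The rows $X_2,\ldots,X_{N-1}$ cover $c$ except for at most $2p$ initial and $3p$ final letters. Since $i,j>10p$, they include rows of type $1$ and of type $2$. They share the parameters $w=p-1$, $T_1$, $T_2$, $T$, and have consecutive values of $t$. Hence all of $t=T_1+1,\ldots,T_2$ occur. The corresponding rows record an accepting computation of $\M$, so \eqref{eq:accept} holds.

As $N-2\le T$, the number of these $N-2$ rows having nonzero type is
\[ N-2-(T_2-T_1)\le\theta_w(N-2). \]
Consequently $i+j\le\theta_wm+5p$. Moreover,
\[ (1-\theta^*)2^{w-1}(w+1)\le m\le(2^w+5)(w+1). \]
This gives $w=w(m)+O(1)$. Thus $p=O(\log m)$ and $\theta_w=\theta_{w(m)}+o(1)$, and the lemma follows.
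\end{IEEEproof}

\subsection{Optimal Rates}

\begin{theorem}
\label{thm:rates}
Fix rationals $0<\lambda<\mu<(1+\lambda)/2$. From a program for a sequence of rationals $r_k\in[\lambda,\mu]$, one can compute an insertion set $\I$ such that
\[ \Cl(\I)=\liminf_{k\to\infty}r_k,\qquad C_0(\I)=\limsup_{k\to\infty}r_k . \]
In particular, for every rational $\delta\in(0,1/2)$ there is an $\I$ with $\Cl(\I)=\delta$ and $C_0(\I)=1/2$.
\end{theorem}

\begin{IEEEproof}
The machine $\M$, the alphabet $\Gamma$, and the test are computable from the program. Choose an integer $J$ for which $L\defeq b_0J/\nu$ and $\sigma L$ are integers, and put $b\defeq\sigma L+b_0J=(\sigma+\nu)L$. The alphabet $\Gamma$ does not depend on $J$, and $\sigma+\nu<1$. We can therefore take $J$ so large that \eqref{eq:L} holds.

Let $G_\gamma$ be the strong product of the edgeless graph on $\{0,1\}^{\sigma L}$ with a graph on $\{0,1\}^{b_0J}$. The latter is $H^J$ if $\gamma$ has type $1$, is $\overline H^{\,J}$ if it has type $2$, and is complete if it has type $0$. For $c\in\Gamma^m$ with $i$ letters of type $1$ and $j$ of type $2$,
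\begin{equation}
\label{eq:rate}
 \frac{\log\alpha(G_c)}{Lm}=\sigma+\nu\,\frac{F(Ji,Jj)}{Jm}.
\end{equation}
Let $\I$ be given by Proposition~\ref{prop:reduction}.

Suppose first that $c$ is admissible. If $\min\{i,j\}\le\eta m$, then \eqref{eq:onesided} bounds \eqref{eq:rate} by $\sigma+2\eta\nu\le\lambda$, and $\lambda\le\rho_{w(m)}+o(1)$ by \eqref{eq:limits}. Otherwise \eqref{eq:kappa} and Lemma~\ref{lem:density} bound it by $\sigma+\nu\kappa(i+j)/m\le\rho_{w(m)}+o(1)$. Therefore
\begin{equation}
\label{eq:upper}
 \frac{\log\alpha^+(m)}{Lm}\le\rho_{w(m)}+o(1).
\end{equation}

We next construct a clean word attaining this bound. Let $T=T(m)$, $w=w(m)$, and $D=\lfloor\theta_wT\rfloor$, so that $D\to\infty$ with $m$. Choose $T_1\in\{0,\ldots,D\}$ with $F(T_1,D-T_1)=f(D)$, and put $T_2=T_1+T-D$. Then \eqref{eq:accept} holds. For large $m$, the number $T_2-T_1\ge(1-\theta^*)2^{w-1}$ exceeds both $N_0$ and the running time of $\M$. So there are legal rows of length $w+1$ with $t=1,\ldots,T$, each following the previous one.

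Their concatenation is clean. The order of the types and the inequality $T_2-T_1>N_0$ exclude (T1), the equal spacing of the delimiters excludes (T2) and (T3), and the choice of the rows excludes (T4). By superadditivity, the value of $F(Ji,Jj)$ for this word is at least
\[ J(w+1)f(D)=Jm\big(\kappa\theta_w+o(1)\big). \]
By \eqref{eq:length}, passing to the prefix of length $m$ removes $o(m)$ letters, and so lowers this value by $o(m)$. Hence
\begin{equation}
\label{eq:lower}
 \frac{\log\alpha^-(m)}{Lm}\ge\rho_{w(m)}-o(1).
\end{equation}

Since $\rho_{w(m-1)}-\rho_{w(m)}\to0$, the bounds \eqref{eq:sandwich}, \eqref{eq:upper}, and \eqref{eq:lower} yield
\[ R_\I(n)=\rho_{w(\lfloor n/L\rfloor)}+o(1). \]
The theorem now follows from \eqref{eq:limits}. For its last assertion, let $r_k$ alternate between $\lambda=\delta$ and $\mu=1/2$.
\end{IEEEproof}

\subsection{The Range of the Capacity}

\begin{theorem}
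\label{thm:values}
A real number is the zero-error capacity of some $\I$-insertion channel if and only if it is a $\Pi_2$ number in $[0,1]$.
\end{theorem}

\begin{IEEEproof}
The integer $M_\I(n)$ is computable by exhaustive search, and $C_0(\I)=\limsup\lfloor\log M_\I(n)\rfloor/n$. This proves necessity.

Conversely, let $\xi\in(0,1)$ be the upper limit of a computable rational sequence. Since $\xi<(1+\xi)/2$, there are rationals with $0<\lambda<\xi<\mu<(1+\lambda)/2$. Replace each term of the sequence by the nearest point of $[\lambda,\mu]$. The upper limit is still $\xi$, and Theorem~\ref{thm:rates} applies.

The value $1$ is attained by $\I=\{\varepsilon\}$. For $\I=\{\varepsilon,0,1\}$, any two words $x,y$ of length $n$ with $x_1=y_1$ have the common output $x_1\,y_2x_2\,y_3x_3\cdots y_nx_n$. Hence $M_\I(n)=2$ and $C_0(\I)=0$.
\end{IEEEproof}

\begin{remark}[Multi-letter formulas]
\textnormal{By Theorem~\ref{thm:values}, there is a single channel whose zero-error capacity is not the limit of any computable sequence. This rules out every formula $C_0=\lim_n\Phi_n$ with uniformly computable terms, however slow the convergence. Similarly, no algorithm approximates $C_0(\I)$ within a fixed error smaller than $1/4$, even with an oracle for the halting problem. To see this, take $\lambda$ small in Theorem~\ref{thm:rates}, and let $r_k$ be $1/2$ if a given machine prints a symbol at step $k$ and $\lambda$ otherwise. The approximation would decide whether the machine prints infinitely often, which is a $\Pi_2$-complete problem.\myqed}
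\end{remark}

\begin{remark}[Comparison with the Shannon capacity]
\textnormal{The same channels are well behaved in the vanishing-error regime. Let the insertion probabilities be rational, let $\ell$ be the largest length in $\I$, and let $C_n$ be the maximum mutual information for inputs of length $n$. The Shannon capacity is $C=\lim C_n/n$ \cite{dobrushin}. Telling the receiver the output length of each group of $n$ input bits costs at most $\log(1+n\ell)$ bits per group. This standard argument (cf.\ \cite{survey}) gives $0\le C_n/n-C\le\frac1n\log(1+n\ell)$, so $C$ is computable.\myqed}
\end{remark}

\begin{remark}
\textnormal{Theorem~\ref{thm:values} describes the range of $C_0$ completely, but Theorem~\ref{thm:rates} does not describe all pairs $(\Cl,C_0)$. We do not know whether $C_0>(1+\Cl)/2$ is possible, or whether one can have $\Cl=0<C_0$.\myqed}
\end{remark}

\section{Positivity of the Zero-Error Capacity}
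\label{sec:positivity}

All channels in Theorem~\ref{thm:rates} have positive capacity, and their tests are passed by arbitrarily long words with no delimiters. To reach capacity zero, we need a test that can reject every long word. We obtain one from the domino problem.

A \emph{Wang tile} is a unit square with colored edges. In a tiling, adjacent tiles must have the same color on their common edge. Berger \cite{berger} proved that no algorithm decides whether translates of tiles from a given finite set $\W$ can tile the plane. By compactness, $\W$ tiles the plane if it tiles arbitrarily large squares.

\subsection{A Test for Tilings}

Following \cite{aanderaa}, we store at position $i$ the tile with coordinates $(\ord_2i,\ord_3i)$, where $\ord_Pi$ is the exponent of the prime $P$ in $i$. Comparing a word with its shift by $p$ cancels the positions with $\ord_Pi<\ord_Pp$. This lets two heads inspect positions of arbitrarily high order using finite memory.

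Let $\Gamma=\{0,1,2,3\}^2\times\W$, and write $c_i=(g_2(i),g_3(i),\tau(i))$. For $P\in\{2,3\}$, define the words
\begin{align*}
 V_P&\defeq(\ord_P1)(\ord_P2)\cdots(\ord_P(P^3-1)),\\
 U_P&\defeq(1^{P-1}2)^{P-1}1^{P-1}.
\end{align*}
The $j$th letter of $U_P$ is $1+\ord_Pj$, for $1\le j<P^2$. Put $Z\defeq\{\varepsilon,1,2,3\}$, and let $\mathcal L_P$ be the set of factors of words in
\[ \big((U_P\,3)^{P-1}\,U_P\,Z\big)^* . \]

Given $P$, a shift $p\ge1$, and a residue $h$ modulo $4$, call position $i$ \emph{selected} if $g_P(i+p)=h\ne g_P(i)$. Its \emph{value} is $g_P(i)-h$, reduced modulo $4$ to an element of $\{1,2,3\}$. The \emph{trace} of an interval of positions is the sequence of values of its selected positions. A selected position has \emph{rank} $1$ if the trace from that position onward begins with $1\,2$, and \emph{rank} $2$ if it begins with $2\,1^{P-1}3$.

We impose the following rules on all finite intervals, for both primes and for all shifts and residues.
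\begin{itemize}
\item[(W1)] The letters $g_P(i)$ form a factor of a word in $(V_P\{0,1,2,3\})^*$.
\item[(W2)] Each trace is constant or belongs to $\mathcal L_P$.
\item[(W3)] Compute the ranks for $P=2$ and $P=3$ with a common shift and with any residues $h_2,h_3$. If $i$ has ranks $(1,1)$ and $i'$ has ranks $(2,1)$, then $\tau(i')$ fits to the right of $\tau(i)$. If instead $i'$ has ranks $(1,2)$, then $\tau(i')$ fits above $\tau(i)$.
\end{itemize}
A failure of (W2) or (W3) is a regular property of the sequence of pairs $(c_i,c_{i+p})$ over the interval. The test accepts $(v,v)$ when $v$ fails (W1). It also accepts $(su,s'v)$ when $|s'|=2|s|>0$, $|u|=|v|$, and the pairs of corresponding letters of $u$ and $v$ exhibit a failure of (W2) or (W3). If $su$ is a prefix of $s'v$, these are letters of one word at distance $p=|s|$.

\begin{lemma}
\label{lem:tiling}
There are clean words of every length if and only if $\W$ tiles the plane. Moreover, every periodic bi-infinite word over $\Gamma$ has a factor that is not clean.
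\end{lemma}

\begin{IEEEproof}
Suppose that $t\colon\mathbb Z^2\to\W$ is a tiling. For $i\ge1$ put
\[ g_P(i)=\ord_Pi\bmod4,\qquad \tau(i)=t(\ord_2i,\ord_3i). \]
Rule (W1) holds. Fix $P,p,h$, and let $k=\ord_Pp$. At a selected position, $i$ and $i+p$ have different orders, so the smaller of the two is $k$.

If $h\not\equiv k\pmod4$, every selected position has order $k$. The trace is then constant, and no position has a rank.

If $h\equiv k\pmod4$, the selected positions are those $i=jP^{k+1}$ for which $1+\ord_Pj$ is nonzero modulo $4$, and this residue is the value. The trace of the whole word is $U_Pz_1U_Pz_2\cdots$, where $z_l\in Z$ and $z_l=3$ for $P\nmid l$. Thus (W2) holds. A value $2$ requires $P\mid j$, so the preceding selected position corresponds to $j-1$ and has order $k+1$. A value $3$ requires $P^2\mid j$, so the $P$th preceding selected position corresponds to $j-P$ and has order $k+2$. A position of rank $a$ therefore has order exactly $k+a$, and (W3) follows. All prefixes of this word are clean.

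Conversely, suppose that there are clean words of every length. By compactness, there is a bi-infinite word $c$ all of whose factors are clean. Any such word satisfies (W1)--(W3). We claim that for each $P\in\{2,3\}$ and $K\ge3$ there is an integer $\zeta$ with
\begin{equation}
\label{eq:skeleton}
 g_P(i)=\ord_P(i-\zeta)\bmod4\quad\text{whenever }P^K\nmid i-\zeta .
\end{equation}

For $K=3$ this follows from (W1), since one of the $P^3$ possible alignments must work on arbitrarily large intervals centered at the origin. Assume the claim for $K$, and translate $c$ so that $\zeta=0$. Take $k=K-3$, $p=P^k$, and $h=k\bmod4$. A position of order less than $k$ has $g_P(i+p)=g_P(i)$, and a position of order $k$ has $g_P(i)=h$. Neither is selected. Every multiple of $P^{k+1}$ has $g_P(i+p)=h$. The bi-infinite trace is consequently
\begin{equation}
\label{eq:trace}
 \cdots U_P\,z_{-1}\,U_P\,z_0\,U_P\,z_1\cdots ,
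\end{equation}
where $z_l\in Z$ is $g_P(lP^K)-h$ modulo $4$, omitted if zero.

This trace is not constant, so by (W2) all its factors are in $\mathcal L_P$. By compactness, it has a second decomposition of the form \eqref{eq:trace}, with separators $z'_l\in Z$ such that $z'_l=3$ for $P\nmid l$. Since $U_P$ contains no $3$, each occurrence of $3$ is a separator in both decompositions. To the right of such an occurrence they coincide. Indeed, at a first disagreement some word would begin both with $U_P$ and with $zU_P$ for a letter $z$, which would make $U_P$ constant. As $3$ occurs arbitrarily far to the left, the decompositions coincide everywhere, up to the indexing.

It follows that $g_P(lP^K)=K\bmod4$ for all $l$ outside one residue class $l_0$ modulo $P$. Hence \eqref{eq:skeleton} holds for $K+1$ with $\zeta=l_0P^K$, and the claim is proved.

The claim shows that $c$ has no period $p$. Indeed, take $P=2$, $K=\ord_2p+3$, and $i=\zeta+2p$; then $g_2(i)\ne g_2(i+p)$. This proves the last assertion of the lemma.

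It remains to tile an $n\times n$ square. By the Chinese remainder theorem, we may translate $c$ so that \eqref{eq:skeleton} holds for both primes with $K=n+3$ and $\zeta=0$. Consider a position
\[ i\equiv(P-1)P^k\pmod{P^{k+2}},\qquad 1\le k\le n . \]
It has order $k$, and $i+P^k$ has order $k+1$. As before, for $\ord_Pp<K$ and $h=\ord_Pp\bmod4$, only positions of order greater than $\ord_Pp$ are selected. If $\ord_Pp=k-1$, the trace from $i$ to $i+P^k$ is $1\,2$, so $i$ has rank $1$. If $\ord_Pp=k-2$, it is $2\,1^{P-1}3$, so $i$ has rank $2$.

For $1\le k,l\le n$, choose $i(k,l)$ congruent to $2^k$ modulo $2^{k+2}$ and to $2\cdot3^l$ modulo $3^{l+2}$. Use the shift $p=2^{k-1}3^{l-1}$ and the residues $h_2\equiv k-1$, $h_3\equiv l-1$. The positions $i(k,l)$, $i(k+1,l)$, and $i(k,l+1)$, when defined, have ranks $(1,1)$, $(2,1)$, and $(1,2)$. By (W3), the map $(k,l)\mapsto\tau(i(k,l))$ is a tiling of the square.
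\end{IEEEproof}

\subsection{Undecidability and Finite-State Codes}

\begin{theorem}
\label{thm:positive}
From a finite set $\W$ of Wang tiles and a rational $\delta\in(0,1)$, one can compute an insertion set $\I$ such that:
\begin{itemize}
\item[(a)] if $\W$ tiles the plane, then $\Cl(\I)\ge1-\delta$;
\item[(b)] otherwise, $M_\I(n)$ is bounded in $n$.
\end{itemize}
Consequently, neither $C_0(\I)>0$ nor $\Cl(\I)>0$ is a decidable property of $\I$.
\end{theorem}

\begin{IEEEproof}
Apply Proposition~\ref{prop:reduction} to the test above, with all graphs $G_\gamma$ edgeless. Take equality in \eqref{eq:L}, and take $b$ so large that $b/L\ge1-\delta$.

If $\W$ tiles the plane, Lemma~\ref{lem:tiling} gives $\alpha^-(m)=2^{bm}$ for every $m$, which proves (a). Otherwise, for some $m_0$ no word of length $m_0$ is clean. Every word of length $m\ge2m_0$ then has a violation within its first $m_0$ letters, and this violation is detectable. Thus $\alpha^+(m)=1$, and $M_\I(n)\le4^{L+1}$ for all large $n$. The final assertion follows from Berger's theorem.
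\end{IEEEproof}

The capacity of a duplication channel can be approached by finite-state constraints, by keeping finitely many of the blocks in \cite{kovacevic}. The same construction shows that for other insertion sets such constraints may achieve no positive rate.

\begin{proposition}
For every $\delta\in(0,1)$ there is an $\I$ with $\Cl(\I)\ge1-\delta$ and the following property. If $\mathcal C$ is a regular language and $\mathcal C\cap\{0,1\}^n$ is a zero-error code for every $n$, then $|\mathcal C\cap\{0,1\}^n|$ is bounded in $n$.
\end{proposition}

\begin{IEEEproof}
We may assume that $\delta$ is rational. Use Theorem~\ref{thm:positive} with a single monochromatic tile. As in the proof of Proposition~\ref{prop:reduction}, it suffices to fix a prefix and a suffix and to bound the number of middle parts of each length. The middle parts form a regular language over the alphabet of blocks, accepted by a deterministic automaton with $Q$ states, say.

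Suppose that two distinct middle parts have the same length $m\ge Q^2$. When they are read in parallel, some pair of states repeats. Repeating the corresponding interval in both words gives two distinct middle parts of equal length, whose control words contain arbitrarily high powers of fixed words. By the last assertion of Lemma~\ref{lem:tiling}, a high enough power contains a violation, and a power twice as high contains a detectable one. The two middle parts are then confusable, by (R3) or (R4). This is a contradiction, so there is at most one middle part of each length $m\ge Q^2$.
\end{IEEEproof}

\end{document}
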